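# A SECOND-MOMENT PROOF OF ASYMPTOTIC NORMALITY FOR ESTIMATED RATIOS OF NOISE TO SIGNAL

Claude

*Autonomous unpublished manuscript*

*Abstract:* We give a short proof of the asymptotic normality of the three locally linear estimates of the noise-to-signal ratio studied by Yao and Tong (2000). The regressor is scalar, as in their theorem. One bound on an integrated variance and one integration by parts replace the exponential inequality, the covering argument and the U-statistics of the original proof. The conditions are weaker than theirs. We assume a stationary, strongly mixing sequence with a mixing rate matched to a moment of order at least four, a twice continuously differentiable regression function, a Lipschitz design density, compactly supported Lipschitz kernel and weight, and non-random bandwidths with $h\to0$ and $nh^2\to\infty$. With four continuous derivatives, the argument also covers locally quadratic fitting. Two formulas in the original statements need correction, as we show by examples: the limiting variance is a long-run variance, and the locally quadratic bias involves the design density.

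*Key words and phrases:* Asymptotic normality, integration by parts, local polynomial regression, noise-to-signal ratio, Plancherel's identity, strong mixing.

## 1. Introduction

An estimate of a noise-to-signal ratio uses the data twice: a regression curve is fitted, and its values are then averaged over the same observations. The main difficulty in the asymptotic theory is the dependence between these two steps. We show that for a scalar regressor it can be handled with second moments alone, even for time series.

Let $\{(X_j,Y_j)\}$ be a strictly stationary sequence in $R^2$, each term distributed as $(X,Y)$. Write
$$Y=m(X)+\sigma(X)\epsilon,$$
where $m$ and $\sigma^2$ are the conditional mean and variance. For a weight $w\ge0$, put $E_w(f)=E\{fw(X)\}$, $\mathrm{Cov}_w(f,g)=E_w(fg)-E_w(f)E_w(g)$ and $\mathrm{Var}_w(f)=\mathrm{Cov}_w(f,f)$. The weighted noise-to-signal ratio is
$$\zeta_w^2=E_w\{\sigma^2(X)\}/V,\qquad V=\mathrm{Var}_w\{m(X)\}.\tag{1.1}$$
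We assume throughout that it is defined, that is, $V\neq0$.

Yao and Tong (2000) introduced three estimates of $\zeta_w^2$. Their Theorem 1 gives the normal limits and biases for locally linear fitting. Its proof first controls the local design matrix uniformly, by an exponential inequality for mixing sequences, a block variance calculation and a covering argument. It then expands the averages of fitted values as U-statistics and applies Hoeffding's decomposition. The degenerate parts are bounded by a lemma of Hjellvik, Yao and Tjøstheim (1998).

We know of no other proof under their conditions. Related quantities have been treated for independent data by Doksum and Samarov (1995), by Huang and Chen (2008), and, again through Hoeffding's decomposition, by Da Veiga et al. (2023). For dependent data, the general two-step theory of Bravo, Chu and Jacho-Chávez (2017) uses a uniform strong law and a limit theorem for U-statistics. Du Roy de Chaumaray, Marbac and Patilea (2020), who study a single-index model, are closer to us in technique. They use Fourier inversion and Davydov's inequality, but also need uniform convergence rates, conditions on joint densities and faster mixing.

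Our proof rests on one estimate: a centred kernel average has $L^2$ norm $O_p\{(nh)^{-1/2}\}$. We apply it to the smoothing kernels, to their derivatives, and to the exponential density. The last choice is the key, because a function $v$ is the exponential smooth of $v+hv'$. By the Cauchy–Schwarz inequality, the error from using the data twice is then at most a product of two such norms, and so is $O_p\{(nh)^{-1}\}$. The same identity gives uniform control of the design matrix. The only results on dependent variables that we quote are a covariance inequality and the central limit theorem for a fixed function of the observations.

The ingredients have precedents. The Plancherel bound for the integrated variance is known in density estimation; see Rio (2017, Chapter 1), where, as we recall, it is credited to Mokkadem. Andrews (1991) controlled empirical processes indexed by smooth functions without chaining, using series expansions, and Radulović and Wegkamp (2017) used integration by parts for a similar purpose. Our Lemma 2 is a version of that idea at the scale of the bandwidth. The splitting in Lemma 3 and the treatment of its linear term follow the usual pattern for kernel functionals (Newey and McFadden (1994, Section 8)). Our contribution is to combine these devices into a complete proof.

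Section 2 defines the estimates. Section 3 states the theorems and relates them to the original ones. Section 4 shows that the two corrections are necessary. All proofs of the theorems are in the Appendix.

## 2. Estimates of the Noise-to-signal Ratio

### 2.1. Locally polynomial fitting

Take $q=1$ for locally linear and $q=2$ for locally quadratic fitting. Let $z(t)=(1,t,\ldots,t^q)^\top$. For a kernel $K$ and a bandwidth $h$, define the matrix–vector pairs
$$k(t,y)=K(t)\big(z(t)z(t)^\top,\ y\,z(t)\big),\qquad \hat s(x)=\frac1{nh}\sum_{j=1}^nk\Big(\frac{X_j-x}{h},Y_j\Big),\qquad s_h(x)=E\hat s(x).$$
We regard such pairs as points of a Euclidean space. Put $G(S,T)=z(0)^\top S^{-1}T$. By the normal equations, the local least squares fit and its non-random counterpart are
$$\hat m(x)=G\{\hat s(x)\},\qquad m_h(x)=G\{s_h(x)\}.\tag{2.1}$$

### 2.2. The three estimates

Write $P_nf=n^{-1}\sum_jf(X_j,Y_j)$, and let $Pf$ be the integral of $f$ against the law of $(X,Y)$. If $f$ depends on the data, they are held fixed in this integral. For a function $f$ of $x$, put
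$$A(f)=w(X)\big(Y,\ Y^2,\ f(X),\ Yf(X),\ f^2(X)\big).$$
The plug-in, residual-based and correlation estimates of Yao and Tong are $\hat\zeta_i^2=\Phi_i\{P_nA(\hat m)\}$ for $i=1,2,3$ respectively, where
$$\Phi_1(a)=\frac{a_2-2a_4+a_5}{a_5-a_3^2},\quad \Phi_2(a)=\frac{a_2-2a_4+a_5}{2a_4-a_5-a_1^2},\quad \Phi_3(a)=\frac{a_2-a_1^2-a_4+a_1a_3}{a_4-a_1a_3}.\tag{2.2}$$
When a matrix is singular or a denominator vanishes, any value may be assigned.

## 3. Asymptotic Properties

Let $\alpha(j)$ be the strong mixing coefficient. It is the supremum of $|\Pr(F\cap F')-\Pr(F)\Pr(F')|$ over all $l$, all events $F$ determined by the observations up to time $l$, and all events $F'$ determined by those from time $l+j$ on. We use the following conditions.

(A1) The function $m$ has $2q$ continuous derivatives, and $E|Y|^{4(1+\delta)}<\infty$ for some $\delta\ge0$.

(A2) $K$ is a symmetric Lipschitz probability density with bounded support, and $X$ has a Lipschitz density $p$.

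(A3) The weight $w$ is Lipschitz, and its support $J$ is a compact subset of $\{p>0\}$.

(A4) $\sum_j\alpha(j)^{\delta/(1+\delta)}<\infty$. For $\delta=0$ this means that $\alpha(j)=0$ for all large $j$.

(A5) The bandwidth $h=h_n$ is non-random, $h\to0$ and $nh^2\to\infty$.

**Remark 1.** Each of these follows from the corresponding condition among (C1)–(C5) of Yao and Tong. They assume four derivatives of $m$, a smooth conditional density of $Y$, a smooth weight, $\liminf nh^4>0$, and $\sum_jj^2\beta(j)^{\delta/(1+\delta)}<\infty$ for the coefficients of absolute regularity $\beta(j)\ge\alpha(j)$.

Put $\mu_j=\int t^jK(t)dt$ and
$$Z=\frac{w(X)}V\Big[\sigma^2(X)\epsilon^2-\zeta_w^2\{m^2(X)+2m(X)\sigma(X)\epsilon-2YE_w(Y)\}\Big].$$
Let $Z_j$ be the value of $Z$ at $(X_j,Y_j)$, and let
$$\tau^2=\mathrm{Var}(Z)+2\sum_{j\ge1}\mathrm{Cov}(Z_1,Z_{1+j}).\tag{3.1}$$

**Theorem 1.** *Let $q=1$ and assume* (A1)–(A5). *For $i=1,2,3$,*
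$$n^{1/2}(\hat\zeta_i^2-\zeta_w^2-\lambda_{n,i})\xrightarrow{d}N(0,\tau^2),$$
*where the $\lambda_{n,i}$ are non-random and satisfy*
$$\begin{aligned}
\lambda_{n,1}&=-h^2\mu_2\,\zeta_w^2\,\mathrm{Cov}_w\{Y,m''(X)\}/V+o(h^2),\\
\lambda_{n,2}&=\tfrac14h^4\mu_2^2(1+\zeta_w^2)\,E_w\{m''(X)^2\}/V+o(h^4),\\
\lambda_{n,3}&=-\tfrac12h^2\mu_2(1+\zeta_w^2)\,\mathrm{Cov}_w\{Y,m''(X)\}/V+o(h^2).
\end{aligned}$$

**Theorem 2.** *Let $q=2$ and assume* (A1)–(A5). *Put $\mu_*=(\mu_4^2-\mu_2\mu_6)/\{24(\mu_4-\mu_2^2)\}$, and let $\rho=m^{(4)}+4m'''p'/p$, which is defined almost everywhere on $J$. For $i=1,2,3$,*
$$n^{1/2}(\hat\zeta_i^2-\zeta_w^2-\pi_{n,i})\xrightarrow{d}N(0,\tau^2),$$
*where the $\pi_{n,i}$ are non-random and satisfy*
$$\begin{aligned}
\pi_{n,1}&=-2h^4\mu_*\,\zeta_w^2\,\mathrm{Cov}_w\{Y,\rho(X)\}/V+o(h^4),\\
\pi_{n,2}&=h^8\mu_*^2(1+\zeta_w^2)\,E_w\{\rho^2(X)\}/V+o(h^8),\\
\pi_{n,3}&=-h^4\mu_*(1+\zeta_w^2)\,\mathrm{Cov}_w\{Y,\rho(X)\}/V+o(h^4).
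\end{aligned}$$

**Remark 2.** The conclusion of Theorem 1 is that of Yao and Tong's Theorem 1, except that they print $\mathrm{Var}(Z)$ for $\tau^2$. The two agree when the series in (3.1) sums to zero, as it does for independent data. Otherwise no non-random centring can give the printed limit, since a change of centring can only shift a limit law. Example 1 shows that this case occurs under their conditions.

**Remark 3.** Their Theorem 2 needs the same change of variance. It also has $m^{(4)}$ in place of $\rho$. The additional term is familiar from the pointwise bias of fits of even degree (Fan and Gijbels (1996, Theorem 3.1)), and Example 2 shows that it cannot be dropped. Neither correction affects their main findings: the three estimates share one limiting variance, and the residual-based estimate has the bias of highest order in $h$.

## 4. Examples

In both examples $Y_j=X_j^3+\epsilon_j$, each $X_j$ is standard normal, and the $\epsilon_j$ are independent standard normal variables, independent of $\{X_j\}$. The kernel is as in (A2). The weight is smooth, even, compactly supported and not identically zero. Then $E_w(Y)=0$ and $V=E_w(X^6)>0$. Both examples satisfy (C1)–(C5).

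**Example 1.** Let $X_j=(\eta_j+\eta_{j+1})/\sqrt2$, where the $\eta_j$ are independent and standard normal. The observations are 1-dependent. Given $\eta_2$, the variables $Z_1$ and $Z_2$ are independent with common mean $f(\eta_2)$, where
$$f(s)=EF\{(s+\eta_1)/\sqrt2\},\qquad F(x)=w(x)(1-\zeta_w^2x^6)/V.$$
The function $f$ is continuous and vanishes at infinity. It is not identically zero, because convolution with a normal density is injective on $L^1$. Hence
$$\tau^2-\mathrm{Var}(Z)=2\mathrm{Var}\{f(\eta_2)\}>0.$$
Take $q=1$ and $h=n^{-1/4}$. A change of $o_p(h^2)$ in the centring then leaves the limit unchanged. So the printed variance is incorrect even if the remainders in $\lambda_{n,i}$ are allowed to be random.

**Example 2.** Let the $X_j$ be independent, and take $q=2$ and $h=n^{-1/8}$. As $m^{(4)}=0$, the printed formula gives $n^{1/2}\pi_{n,3}\to0$. However $\rho(x)=-24x$, and Theorem 2 gives
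$$n^{1/2}\pi_{n,3}\to24\mu_*(1+\zeta_w^2)E_w(X^4)/V.$$
This limit is not zero, since $\mu_4^2<\mu_2\mu_6$.

## Appendix

We assume (A1)–(A5) and $h\le1$. Put $\nu=P_n-P$, and let $\|\cdot\|$ be the norm of $L^2(R,dx)$. Constants $C$ are non-random and do not depend on $n$.

We quote two classical facts. Let $r=2(1+\delta)$, and let $f=f(X,Y)$ be a non-random function with $P|f|^r<\infty$. Write $f_j=f(X_j,Y_j)$. Then
$$nE|\nu f|^2\le C(P|f|^r)^{2/r},\quad\text{with $C$ independent of $f$},\tag{A.1}$$
$$n^{1/2}\nu f\xrightarrow{d}N\Big(0,\ \mathrm{Var}(f_1)+2\sum_{j\ge1}\mathrm{Cov}(f_1,f_{1+j})\Big).\tag{A.2}$$
The series converges absolutely, and a zero variance means a point mass. For $\delta>0$, (A.1) follows by summing the inequality $|\mathrm{Cov}(f_1,f_{1+j})|\le C\alpha(j)^{1-2/r}(P|f|^r)^{2/r}$ of Davydov (1968), and (A.2) is due to Ibragimov (1962). For $\delta=0$ the sequence is finitely dependent. Then (A.1) follows from the Cauchy–Schwarz inequality, and (A.2) is Theorem 6.4.2 of Brockwell and Davis (1991).

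Below, $U$ stands for either $1$ or $Y$. For a bounded integrable function $L$, define the centred kernel average
$$D_L(x)=\nu\Big\{\frac Uh\,L\Big(\frac{X-x}h\Big)\Big\}.$$

**Lemma 1.** $E\|D_L\|^2\le C\|L\|^2/(nh)$.

**Proof.** Let $\tilde L$ be the Fourier transform of $L$. The transform of $D_L$ at $t$ has modulus $|\tilde L(ht)|\,|\nu(Ue^{\mathrm itX})|$. By Plancherel's identity and (A.1),
$$E\|D_L\|^2=\frac1{2\pi}\int|\tilde L(ht)|^2E|\nu(Ue^{\mathrm itX})|^2dt\le\frac C{2\pi n}\int|\tilde L(ht)|^2dt=\frac{C\|L\|^2}{nh}.\qquad\square$$

**Lemma 2.** *Let $L_0(t)=e^{-t}I(t>0)$. For every sample and every bounded Lipschitz function $v$ on $R$,*
$$\sup|v|\le h^{-1/2}\|v+hv'\|,\qquad|\nu\{Uv(X)\}|\le\|D_{L_0}\|\,\|v+hv'\|.$$
*In particular, $v$ may depend on the data.*

**Proof.** Integrating the derivative of $x\mapsto e^{(x-\xi)/h}v(x)$ over $(-\infty,\xi)$ gives
$$v(\xi)=\int\frac1hL_0\Big(\frac{\xi-x}h\Big)\{v(x)+hv'(x)\}dx.$$
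By Fubini's theorem, $\nu\{Uv(X)\}=\int D_{L_0}(x)\{v(x)+hv'(x)\}dx$. Apply the Cauchy–Schwarz inequality to these two integrals. $\square$

Put $\Delta=\hat s-s_h$. Each coordinate of $\Delta$ is some $D_L$ with $L(t)=t^jK(t)$. This $L$ is Lipschitz with compact support, so $D_L$ is bounded and Lipschitz, and $hD_L'=-D_{L'}$ almost everywhere. Lemma 1 and the first bound of Lemma 2 give
$$\|\Delta\|+h\|\Delta'\|=O_p\{(nh)^{-1/2}\},\qquad\sup|\Delta|=O_p\{(nh^2)^{-1/2}\}=o_p(1).\tag{A.3}$$

Since $k$ is affine in $y$,
$$s_h(x)=\int k\{t,m(x+ht)\}\,p(x+ht)\,dt.\tag{A.4}$$
Thus on bounded intervals the $s_h$ are Lipschitz uniformly in $h$, and they converge uniformly to
$$s_0(x)=p(x)\big(M,\ m(x)Mz(0)\big),\qquad M=\int z(t)z(t)^\top K(t)dt.$$
The matrix $M$ is positive definite. Hence $G$ is smooth near the compact set $s_0(J)$, and $G(s_0)=m$ on $J$. In particular, $m_h\to m$ uniformly on $J$.

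Multiply $G$ by a smooth cut-off function that equals one near $s_0(J)$ and has compact support in $\{\det S\ne0\}$. On $J$, this leaves $m_h$ unchanged for large $n$. By (A.3), it also leaves $\hat m$ unchanged on $J$ with probability tending to one. Only values on $J$ enter the estimates, so we may take $G$ to be smooth with compact support.

**Lemma 3.** *Let $Q=2Ym(X)-m^2(X)$ and $\Psi=w(X)(Y,Y^2,Y,Q,Q)$. Then*
$$P_nA(\hat m)-PA(m_h)=\nu\Psi+o_p(n^{-1/2}).$$

**Proof.** The first two coordinates agree exactly. The other coordinates of $A(f)$ are $Uw(X)f^l(X)$ with $(U,l)=(1,1)$, $(Y,1)$ and $(1,2)$. Fix one of them, and put
$$H=G^l,\qquad u(x)=E(U|X=x),\qquad v=w\{H(\hat s)-H(s_h)\}.$$
The corresponding coordinate of $P_nA(\hat m)-PA(m_h)$ is
$$\nu(Uwm_h^l)+\nu(Uv)+\int upv\,dx.\tag{A.5}$$

*First term.* Since $wm_h^l\to wm^l$ uniformly, (A.1) shows that this term is $\nu(Uwm^l)+o_p(n^{-1/2})$.

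*Second term.* The function $v$ is Lipschitz with compact support, and almost everywhere
$$v'=w'\{H(\hat s)-H(s_h)\}+w\nabla H(\hat s)\cdot\Delta'+w\{\nabla H(\hat s)-\nabla H(s_h)\}\cdot s_h'.$$
The first two derivatives of $H$ are bounded, so $|v|\le C|\Delta|$ and $|v'|\le C(|\Delta|+|\Delta'|)$. By Lemma 2, Lemma 1 and (A.3),
$$|\nu(Uv)|\le C\|D_{L_0}\|\,(\|\Delta\|+h\|\Delta'\|)=O_p\{(nh)^{-1}\}=o_p(n^{-1/2}).$$

*Third term.* For $h\ge0$, define the non-random functions
$$c_h=upw\,\nabla H(s_h),\qquad\psi_h(x,y)=\int c_h(x-ht)\cdot k(t,y)\,dt.$$
Taylor's formula, Fubini's theorem and (A.3) give
$$\int upv\,dx=\int c_h\cdot\Delta\,dx+O(\|\Delta\|^2)=\nu\psi_h+o_p(n^{-1/2}).$$
Now $c_h\to c_0$ uniformly, and $c_0$ is continuous with compact support. So $|\psi_h-\psi_0|\le o(1)(1+|y|)$ uniformly, and (A.1) gives $\nu\psi_h=\nu\psi_0+o_p(n^{-1/2})$.

To find $\psi_0$, note that $\int k(t,y)dt=(M,yMz(0))$. For $x\in J$ and small $\theta$,
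$$G\big\{s_0(x)+\theta\,(M,yMz(0))\big\}=\frac{p(x)m(x)+\theta y}{p(x)+\theta}.$$
The derivative at $\theta=0$ is $\{y-m(x)\}/p(x)$. Therefore $\psi_0=l\,wu\,m^{l-1}(y-m)$.

Altogether, (A.5) equals $\nu[w\{Um^l+l\,u\,m^{l-1}(Y-m)\}]+o_p(n^{-1/2})$. In the three cases the expression in braces is $Y$, $Q$ and $Q$. $\square$

**Proof of Theorem 1.** *The limit law.* Define
$$\lambda_{n,i}=\Phi_i\{PA(m_h)\}-\zeta_w^2.$$
We have $PA(m_h)\to a^*=PA(m)$. At $a^*$, each denominator in (2.2) equals $V$ and each $\Phi_i$ equals $\zeta_w^2$. Also $P|\Psi|^r<\infty$ by (A1), so $\nu\Psi=O_p(n^{-1/2})$. Lemma 3 and the mean value theorem give
$$\hat\zeta_i^2-\zeta_w^2-\lambda_{n,i}=\nu\{\nabla\Phi_i(a^*)\cdot\Psi\}+o_p(n^{-1/2}).$$
Both $a^*$ and $\Psi$ lie in the subspace $\{a_3=a_1,\ a_5=a_4\}$. There all three $\Phi_i$ reduce to $(a_2-a_4)/(a_4-a_1^2)$. Hence, for each $i$,
$$\nabla\Phi_i(a^*)\cdot\Psi=\frac{w(X)}V\big[Y^2-Q-\zeta_w^2\{Q-2YE_w(Y)\}\big]=Z,$$
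and (A.2) gives the limit $N(0,\tau^2)$.

*The bias.* Put $b=m_h-m$, $B=E_w\{b^2(X)\}$ and $\Gamma=\mathrm{Cov}_w\{Y,b(X)\}$. Since $E\{Y-m(X)|X\}=0$, the three values $\Phi_i\{PA(m_h)\}$ are
$$\frac{\zeta_w^2V+B}{V+2\Gamma+\mathrm{Var}_w\{b(X)\}},\qquad\frac{\zeta_w^2V+B}{V-B},\qquad\frac{\zeta_w^2V-\Gamma}{V+\Gamma}.$$
Here $B\to0$, and both $\mathrm{Var}_w\{b(X)\}$ and $\Gamma^2$ are $O(B)$. Thus
$$\lambda_{n,1}=-\frac{2\zeta_w^2\Gamma}V+O(B),\qquad\lambda_{n,2}=\frac{(1+\zeta_w^2)B}{V-B},\qquad\lambda_{n,3}=-\frac{(1+\zeta_w^2)\Gamma}{V+\Gamma}.\tag{A.6}$$

It remains to expand $b$. Let $S_h$ be the matrix part of $s_h$. By (A.4), for $x\in J$ and small $h$,
$$m_h(x)=\int m(x+ht)W_h(t,x)dt,\qquad W_h(t,x)=z(0)^\top S_h^{-1}(x)z(t)K(t)p(x+ht).$$
These weights satisfy $\int W_h(t,x)z(t)^\top dt=z(0)^\top$, so they reproduce polynomials of degree at most $q$. They converge uniformly to $W_0(t)=z(0)^\top M^{-1}z(t)K(t)$. Taylor's formula gives, uniformly on $J$,
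$$b(x)=\sum_{j=q+1}^{2q}\frac{h^jm^{(j)}(x)}{j!}\int t^jW_h(t,x)dt+o(h^{2q}).\tag{A.7}$$
For $q=1$ we have $W_0=K$, so $b=\frac12h^2\mu_2m''+o(h^2)$ uniformly on $J$. Substitution in (A.6) completes the proof. $\square$

**Proof of Theorem 2.** Everything up to and including (A.7) holds for $q=2$, with $\pi_{n,i}$ written for $\lambda_{n,i}$. Now $W_0(t)=(\mu_4-\mu_2t^2)K(t)/(\mu_4-\mu_2^2)$, so $\int t^2W_0\,dt=0$ and $\int t^4W_0\,dt=24\mu_*$.

For the cubic term, let $\gamma(t)=t^3-(\mu_4/\mu_2)t$. Since $\int tW_h\,dt=0$ and $\int zK\gamma\,dt=0$,
$$\frac1h\int t^3W_h(t,x)dt=z(0)^\top S_h^{-1}(x)\int z(t)K(t)\gamma(t)\,\frac{p(x+ht)-p(x)}h\,dt.$$
As $p$ is Lipschitz, this is bounded uniformly for $x\in J$ and small $h$. For almost every $x\in J$ it tends to
$$\frac{p'(x)}{p(x)}\int t\gamma(t)W_0(t)dt=24\mu_*\frac{p'(x)}{p(x)}.$$
By (A.7), $h^{-4}b\to\mu_*\rho$ boundedly and almost everywhere on $J$. Dominated convergence in $\Gamma$ and $B$, followed by (A.6), gives the three expansions. $\square$
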